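# Finite-Horizon Equilibria with Payoff Guarantees Are NEXP-Complete for Two Weakly-Coupled Agents

Claude

*Autonomous unpublished manuscript*

**Categories and Subject Descriptors**

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; I.2.11 [**Artificial Intelligence**]: Distributed Artificial Intelligence

**General Terms**

Theory

**Keywords**

stochastic games, Nash equilibrium, computational complexity

## 1. INTRODUCTION

A partially observable stochastic game (POSG) describes agents who plan with different information and different goals. Even when the goals coincide, finite-horizon planning for two agents is NEXP-complete [3]. Guo and Lesser [5] proposed a subclass in which each agent has its own transitions and rewards, uses a memoryless *local policy*, and feels the others only through its set of available actions. They proved it NP-hard to decide whether some Nash equilibrium gives every agent at least $k$, already for two agents and horizon 2. They gave no upper bound.

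Stronger lower bounds are known for neighboring problems. Allen and Zilberstein [1] proved that cooperative planning with state-dependent action sets is NEXP-complete. That result needs both memory and chance: the two-agent cooperative problem is in NP for local policies, and in P when the start and the transitions are deterministic. Equilibria with payoff guarantees are NEXP-complete for two players whose payoffs are given by arbitrary circuits [11] or formulas [6]. For games of imperfect recall, a gap version of the existence of behavioral equilibria is $\Sigma_2^p$-complete [12].

In this paper, we determine the complexity of Guo and Lesser's problem for two agents and exact equilibria in mixtures of policies.

- With the horizon given in unary, the problem is NEXP-complete, and hence provably outside NP. This holds with deterministic dynamics and two actions per agent, for local and history-dependent policies alike.
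- For local policies and stochastic transitions, it remains NEXP-complete when the agents affect each other in just one joint state.
- For local policies and stochastic transitions, it is $\Sigma_2^p$-complete at every fixed horizon of at least 2. This includes the setting of the original theorem.

The main reduction does arithmetic on sets of equilibrium payoffs. Asadi and Chatterjee [2] encode arithmetic in the values of zero-sum concurrent games, and McKenzie and Wagner [8] obtain NEXP-hardness from circuits over sets of numbers. Our task is to carry out such set operations with two agents, without creating unwanted equilibria.

## 2. FORMAL MODEL

We use the model of [5] with two agents. Agent $i$ has:

- a finite state set $S_i$ and an initial distribution on it, with $S=S_1\times S_2$;
- a finite action set $A_i$;
- a nonempty set $B_i(s)\subseteq A_i$ of available actions for each joint state $s\in S$;
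- transition probabilities $P_i(s_i'\mid s_i,a_i)$;
- rewards $R_i(s_i,a_i)$.

Initial states and transitions are drawn independently for the two agents. All data are explicit tables with rational entries. The agents act at times $0,\dots,T-1$, where the horizon $T$ is written in unary. Utility is expected total reward.

DEFINITION 1. *The* observation *of agent $i$ is $\langle s_i,B_i(s)\rangle$. A* local policy *assigns an available action to each observation. A* history policy *may also use the agent's earlier observations and actions. A* mixed strategy *is a distribution over policies, sampled privately before play. A* Nash equilibrium *is a pair of mixed strategies against which neither agent gains by switching to any policy of the class under consideration.*

As in [5], policies are local unless we say otherwise.

The following example underlies our main reduction. Two rovers drive through a network of one-way canyons. At each fork, they simultaneously turn left or right. They continue if they turn the same way, and otherwise the mission ends.

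DEFINITION 2. *A* walking game *is a finite acyclic directed graph whose nodes are all reachable from a root. Each leaf carries a payoff pair. Each inner node $v$ has two outgoing edges, labeled 0 and 1, and a payoff pair $r(v,a,b)$ for all $a,b\in\{0,1\}$.*

*Each player chooses a path from the root to a leaf. Play starts at the root. At an inner node $v$ where the paths take labels $a$ and $b$, the players receive $r(v,a,b)$. They move on if $a=b$ and stop otherwise. At a leaf, they receive its payoffs and stop.*

LEMMA 1. *A walking game can be converted in polynomial time into a POSG of the above kind with the same equilibrium payoffs, for local and for history policies. The POSG has deterministic initial states and transitions, and two actions per agent. Its nonzero rewards are payoff entries of the walking game.*

Proof: The states of each agent are the nodes, the pairs $(v,a)$ with $v$ inner and $a\in\{0,1\}$, and an absorbing state *end* with reward 0. Both agents start at the root. The horizon is twice the number of nodes.

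At an inner node $v$, both actions are available, and action $a$ leads to $(v,a)$ with reward 0. At $(v,a)$, the only available action is the label $b$ stored in the other agent's state, or 0 if that state stores none. It pays $r_1(v,a,b)$ in the case of agent 1 and $r_2(v,b,a)$ in the case of agent 2. It leads along edge $a$ if $a=b$, and to *end* otherwise. This use of a forced action to read the other agent's move comes from [5]. At a leaf, a single action pays the leaf's payoff and leads to *end*.

Every policy determines a path, namely the one it follows as long as the other agent agrees with it. The utilities of two policies are the payoffs of their paths. Every path arises from a local policy, because it visits no node twice. So the two normal forms differ only by duplicated strategies. □

## 3. COMPLEXITY

The problem POSG-NE takes a game of the above kind, a horizon $T$ and a rational $k$. It asks whether some Nash equilibrium gives both agents utility at least $k$.

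THEOREM 1. *Two-agent POSG-NE is NEXP-complete, both for local and for history policies. It is NEXP-hard even to distinguish games with an equilibrium paying $(1,1)$ from games in which every equilibrium pays $(0,0)$. This holds with deterministic initial states and transitions, two actions per agent, and integer rewards of absolute value at most 512.*

We first prove the upper bound, by a small-support argument in the manner of Koller and Megiddo [7].

LEMMA 2. *Two-agent POSG-NE is in NEXP for both classes of policies. For fixed $T$, it is in $\Sigma_2^p$ for local policies and in NP for history policies.*

Proof: A *trace* of an agent is a sequence of $T$ observation-action pairs. There are at most $L=(|S|\max_i|A_i|)^T$ traces. Let $\phi(\pi)$ be the 0/1 vector marking the traces in which every action is the one prescribed by $\pi$.

The probability of a run under $(\pi_1,\pi_2)$ is a constant times one coordinate of $\phi(\pi_1)$ times one coordinate of $\phi(\pi_2)$. Hence utilities depend on a mixed strategy only through its mean of $\phi$. By Carathéodory's theorem, any equilibrium can be replaced by one with the same payoffs whose supports $\Pi_1,\Pi_2$ have size at most $L+1$.

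Fix these supports for an equilibrium that meets the threshold. Consider the pairs $(\sigma_2,v_1)$ such that $\sigma_2$ is a distribution on $\Pi_2$, $v_1\ge k$, and
$$u_1(\pi,\sigma_2)\le v_1\quad\text{for all policies }\pi,\text{ with equality on }\Pi_1.$$
They form a nonempty polytope in dimension at most $L+2$, defined by coefficients of polynomial bit length. A vertex therefore has bit length polynomial in $L$ and the input size. The same holds with the agents exchanged, and any two points of the two polytopes give an equilibrium that meets the threshold.

Guess the supports and two such vertices. It remains to exclude profitable deviations. A local policy has polynomial size, so local deviations can be universally quantified when $T$ is fixed, and enumerated in exponential time in general. A best history policy against the guessed mixture is found by backward induction over the agent's own histories, in time polynomial in $L$ and the input size. □

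For hardness, we build walking games from four leaves. The leaf $[c]$ pays $(c,-c)$, for $c\in\{-1,0,1\}$, and the leaf $\bot$ pays $(-1,-1)$. Two operations place a new root above games $G_0$ and $G_1$, with edge $b$ leading to $G_b$:

| New game | Root payoffs if labels agree | Root payoffs if labels differ |
|---|---|---|
| $G_0\vee G_1$ | $(0,0)$ | $(-1,-1)$ |
| $M_h(G_0,G_1)$, for $\lvert h\rvert\ge2$ | $(h,-h)$ | $(-h,h)$ |

Call the resulting games *regular*. Subgames may be shared. This does not tie their occurrences together, since different occurrences are reached by different paths. Regular games have two properties.

(a) The two payoffs always sum to at most 0.

(b) Each player can guarantee an expected payoff of at least $-1$, and at least $-1/2$ if the root is $M_h$.

Property (a) is immediate, and (b) follows by induction. At a root $\vee$, take label 0 and then play safely. At a root $M_h$, take a uniformly random label and then play safely. In the second case the root pays 0 in expectation, and play continues with probability $1/2$.

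Define
$$V(G)=\{x: G\text{ has an equilibrium with payoffs }(x,-x)\}.$$
Then $V([c])=\{c\}$ and $V(\bot)=\emptyset$. By (b), $V(G)\subseteq[-1,1]$.

LEMMA 3. *For regular games, $V(G_0\vee G_1)=V(G_0)\cup V(G_1)$, and*
$$V(M_h(G_0,G_1))=\{F_h(x,y):x\in V(G_0),\ y\in V(G_1)\},$$
*where*
$$F_h(x,y)=\frac{(x+2h)(y+2h)}{x+y+4h}-h.$$

Proof: Suppose that both players use label $b$ with positive probability in an equilibrium. Their strategies conditioned on $b$ form an equilibrium of $G_b$, since otherwise a player could gain by changing only that conditional strategy. If the overall payoffs sum to zero, then so do those in $G_b$, because no contribution to the sum is positive.

At a root $\vee$, a zero sum excludes disagreement. So both players surely use the same label, which gives one inclusion. Conversely, using label $b$ and then an equilibrium of $G_b$ is an equilibrium. Switching labels pays $-1$, which is no improvement by (b).

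At a root $M_h$, properties (a) and (b) show that no equilibrium pays either player more than $1/2$. If one player's label were certain, the other could win the stake $|h|$ and then play safely, earning at least 1. So both players use both labels.

An equilibrium with payoffs $(z,-z)$ therefore has continuation values $x\in V(G_0)$ and $y\in V(G_1)$. If player 2 uses label 0 with probability $q$, the indifference of player 1 gives
$$z+h=q(x+2h)=(1-q)(y+2h).$$
Thus $q=(y+2h)/(x+y+4h)$ and $z=F_h(x,y)$.

Conversely, take any $x\in V(G_0)$ and $y\in V(G_1)$. This $q$ lies in $(0,1)$, because $x+2h$ and $y+2h$ are nonzero and have the same sign. Let both players use label 0 with probability $q$ and continue with the corresponding equilibria. With either first label, the best payoff is $F_h(x,y)$ for player 1 and $-F_h(x,y)$ for player 2. The prescribed continuations attain these payoffs. □

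Let $-G$ be obtained by exchanging the coordinates of all payoff pairs. It is regular, and $V(-G)=-V(G)$, since the players have merely traded roles. We create every node together with its negation, which only doubles the size of the whole construction.

The function $F_h$ is not linear, but suitable stakes cancel its nonlinearity exactly.

LEMMA 4. *Let $G,H,D$ be regular, with $V(D)=\{d\}$. With a constant number of new nodes and stakes from $\{\pm2,\pm8,\pm16,\pm512\}$, one can build regular games $G\oplus H$ and $D\otimes G$ such that*
$$V(G\oplus H)=\{(x+y)/64:x\in V(G),\ y\in V(H)\},$$
$$V(D\otimes G)=\{2^{-32}(256+d)^2x:x\in V(G)\}.$$

Proof: Put $U_h(G)=M_h(G,[0])$. By Lemma 3, it transforms values by $f_h(x)=hx/(x+4h)$. Direct calculation gives
$$\frac1{f_{-c}(x)+c}=\frac{4c-x}{4c^2}.\tag{1}$$

Define
$$G\oplus H=U_2\big(M_8(U_{-16}(G),U_{-16}(H))\big).$$
For input values $x,y$, let $z$ be the value at the node $M_8$. By Lemma 3 and (1),
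$$\frac1{z+8}=\frac1{f_{-16}(x)+16}+\frac1{f_{-16}(y)+16}=\frac{128-x-y}{1024}.$$
Therefore $f_2(z)=2-16/(z+8)=(x+y)/64$.

Next define
$$Q(G)=M_2\big(U_{-512}(G)\oplus(-D),\ D\oplus[0]\big).$$
For $x\in V(G)$, put $x'=f_{-512}(x)$ and $y=d/64$. The corresponding value of $Q(G)$ is
$$F_2(x'/64-y,\ y)=y+2-\frac{64(y+4)^2}{x'+512}=y+2-2^{-14}(y+4)^2(2048-x),$$
where the last step uses (1). This is affine in $x$, with slope $2^{-26}(256+d)^2$. Its constant term is the only element of $V(Q([0]))$. So $D\otimes G=Q(G)\oplus(-Q([0]))$ has the required values. □

Set $D_0=[1]$ and $D_j=D_{j-1}\otimes[1]$. Then $V(D_j)=\{d_j\}$, where
$$d_0=1,\qquad d_j=2^{-32}(256+d_{j-1})^2.$$
The operation $G\mapsto D_{j-1}\otimes G$ multiplies all values by $d_j$. For a finite set $J$ of positive integers, let $w(J)=\prod_{j\in J}d_j$. The reduction never writes these numbers down.

LEMMA 5. *Distinct finite families $\mathcal F$ of such sets have distinct sums $\sum_{J\in\mathcal F}w(J)$.*

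Proof: By induction, $d_j$ is an odd integer divided by $2^{e_j}$, where $e_0=0$ and $e_j=2e_{j-1}+32$. For $j\ge1$ we have $e_j>e_1+\dots+e_{j-1}$. Hence the numbers $w(J)$ have odd numerators and pairwise distinct powers of two as denominators.

Subtract the sums of two distinct families, cancel their common terms, and multiply by the largest remaining denominator. All terms become integers, and exactly one is odd. So the difference is nonzero. □

Fix an integer $N\ge1$ with $n$ binary digits. For $0\le p<2^n$, define $I(p)\subseteq\{1,\dots,n\}$ by $p=\sum_{t\in I(p)}2^{t-1}$. Write $o+I(p)$ for this set shifted by $o$.

LEMMA 6. *Let regular games $X_a$ for $a\in\Gamma$, a relation $E\subseteq\Gamma^2$, a start set $\Gamma_0\subseteq\Gamma$ and an offset $o\in\{0,n\}$ be given. With $O(n|\Gamma|^4)$ new nodes, one can build a regular game whose values are exactly the numbers*
$$64^{-n}\sum_{p<N}w(o+I(p))\,x_p,$$
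*where $x_p\in V(X_{a_p})$ for a sequence $a_0,\dots,a_{N-1}$ that starts in $\Gamma_0$ and has all consecutive pairs in $E$.*

Proof: For $1\le\ell\le2^t$, we build a game $Y(t,\ell,a,b)$ for the analogous sums with factor $64^{-t}$, over sequences of length $\ell$ from $a$ to $b$. Let $Y(0,1,a,b)$ be $X_a$ if $a=b$, and $\bot$ otherwise.

For $t\ge1$, put $g=2^{t-1}$. If $\ell\le g$, use $Y(t-1,\ell,a,b)\oplus[0]$. Otherwise use
$$\bigvee_{(c,c')\in E}\Big(Y(t-1,g,a,c)\oplus\big(D_{o+t-1}\otimes Y(t-1,\ell-g,c',b)\big)\Big),$$
where an empty $\bigvee$ means $\bot$. Correctness follows from Lemmas 3 and 4, since $I(g+p)=I(p)\cup\{t\}$ for $p<g$.

The required game is the $\bigvee$ of $Y(n,N,a,b)$ over $a\in\Gamma_0$ and $b\in\Gamma$. At level $t$, the recursion needs only the length $2^t$ and at most one other length. This gives the size bound. □

Proof of Theorem 1: Membership is Lemma 2. For hardness we reduce from TILING, which is NEXP-complete [3, 9]. Its input consists of tile types $1,\dots,m$, relations $E_h,E_v$ on them, and $N$ in binary. It asks for a map $f:\{0,\dots,N-1\}^2\to\{1,\dots,m\}$ with $f(0,0)=1$ such that, throughout the board,
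$$(f(p,q),f(p+1,q))\in E_h,\qquad (f(p,q),f(p,q+1))\in E_v.$$

Encode an arbitrary map $f$ by
$$\operatorname{code}(f)=64^{-2n}\sum_{p,q<N}w\big(I(p)\cup(n+I(q))\cup\{2n+f(p,q)\}\big).$$
Each set in this sum identifies a cell and its tile. By Lemma 5, different maps have different codes.

Represent tile $\tau$ by the game $D_{2n+\tau}$. Apply Lemma 6 to these games with relation $E_h$ and offset 0. The start set $\{1\}$ gives a game $X_{\rm first}$ for the first row, and the full start set gives a game $X_{\rm later}$ for any other row. Apply the lemma to these two games with offset $n$, allowing only the sequence first, later, later, and so on. The values of the resulting game *Rows* are exactly the codes of the maps that satisfy the corner and horizontal conditions.

Similarly, apply Lemma 6 to the tile games with relation $E_v$, offset $n$ and the full start set. Apply it once more to this single column game, with the full relation and offset 0. The values of the resulting game *Columns* are exactly the codes of the maps that satisfy the vertical conditions.

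The game $Z=\textit{Rows}\oplus(-\textit{Columns})$ is built in polynomial time. Since the code is injective, $0\in V(Z)$ if and only if a tiling exists. By (a), if there is no tiling, then every equilibrium of $Z$ gives some player a negative payoff.

To obtain the gap, we add a default option, in the spirit of Conitzer and Sandholm [4]. Create a new root whose edge 0 leads to $[0]$ and whose edge 1 leads to $Z$. Agreement on 0 pays $(0,0)$, and agreement on 1 pays $(1,1)$. On disagreement, the player using 0 receives 1 and the other receives $-1$.

If a tiling exists, both players can use label 1 and then an equilibrium of $Z$ with payoffs $(0,0)$. Each earns 1, and switching labels also earns 1. So this is an equilibrium.

Suppose that no tiling exists and that both players use label 1 with positive probability in an equilibrium. Their continuation is an equilibrium of $Z$, so it pays some player $u<0$. If that player's opponent uses label 1 with probability $q>0$, then label 1 earns $q(1+u)-(1-q)<q$, whereas label 0 earns $q$. This is a contradiction. Hence one player surely uses label 0, the other strictly prefers to do the same, and the payoffs are $(0,0)$.

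Lemma 1 converts this walking game into the required POSG, and we take $k=1$. □

The proof of Lemma 1 is unchanged if both agents see the entire joint history, so the lower bound also holds for fully observed games with simultaneous moves. The gap concerns the payoffs of exact equilibria. We make no claim about approximate equilibria.

## 4. A SINGLE COUPLED STATE

Say that a game has a *single coupled state* if there is an $s^*\in S$ such that, on $S\setminus\{s^*\}$, each $B_i(s)$ depends only on $s_i$. With no coupled state at all, POSG-NE merely asks whether each agent has a local policy worth at least $k$, which is in NP. One coupled state already gives the full complexity.

THEOREM 2. *For local policies, with stochastic transitions allowed, two-agent POSG-NE is NEXP-complete on games with a single coupled state.*

Proof: Membership is Lemma 2. For hardness, take the final walking game from the proof of Theorem 1. We first express its payoffs through powers of simple counting functions. We then realize these powers as probabilities of repeated meetings.

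*Counters.* Let the graph have $m$ edges, and let the players choose vectors $x,y\in\{0,1\}^m$, intended as the edge sets of their paths. A *counter* is a function
$$K(x,y)=\sum_{j,l=1}^m\kappa_{jl}(x_j,y_l),\qquad \kappa_{jl}:\{0,1\}^2\to\{0,1\}.$$

Move each leaf's payoff into $r(v,a,a)$ for every edge $(v,a)$ entering that leaf, and fix a topological order. For two paths, $r(v,a,b)$ is paid exactly when:

- $x$ contains edge $(v,a)$ and $y$ contains edge $(v,b)$; and
- $x_e=y_e$ for every edge $e$ whose tail precedes $v$.

Regard the first item as one condition and the second as one condition per edge. The number of violated conditions is then a counter. For arbitrary vectors, we pay $r(v,a,b)$ whenever this counter is zero.

Since the graph is acyclic, a vector is a path exactly when it has one edge leaving the root, and equally many edges entering and leaving each other inner node. The condition on $x$ at $v$ is determined by the counter
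$$\sum_{e\text{ leaving }v}x_e+\sum_{e\text{ entering }v}(1-x_e),$$
and likewise for $y$. For each condition that its own vector violates, fine a player more than twice the sum of the absolute values of all entries of $r$. Vectors that are not paths are then strictly dominated, so the equilibria are those of the walking game.

Each payoff is now a sum of functions of single counters $K_1,\dots,K_C$, with $C$ polynomial. Counters take values in $\{0,\dots,m^2\}$. Interpolation therefore yields, in polynomial time, rational coefficients with
$$u_i(x,y)=\alpha_i+\sum_{t=1}^C\sum_{r=1}^{m^2}\alpha_{itr}K_t(x,y)^r.\tag{2}$$

*Meetings.* Both agents start in a state *meet*. There, an agent's only available action is *again* if the other agent is also at *meet*, and *quit* otherwise. Quitting leads to an absorbing state *end*. No other action set depends on the other agent.

After *again*, an agent enters a timer, described below, with probability $1/2$. Otherwise it moves to a uniformly random one of the choice states $c_1,\dots,c_m$, where actions 0 and 1 are available. All remaining states have one available action. Thus the local policies are exactly the vectors $x$ and $y$.

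A *slot of type $t$* is a tuple $(t,j,a,l,b)$ such that $\kappa_{jl}(a,b)=1$ in the counter $K_t$. Number all slots by distinct integers between 1 and $4m^2C$, and put $\varepsilon=1/(2mC)$. After action $a$ at $c_j$, agent 1 enters each slot $(\cdot,j,a,\cdot,\cdot)$ with probability $\varepsilon$. After action $b$ at $c_l$, agent 2 enters each slot $(\cdot,\cdot,\cdot,l,b)$ with probability $\varepsilon$. The remaining probability leads to *end*.

Let $W=4m^4C^2+1$. The slot of type $t$ with number $\nu$ is a chain of states that returns the agent to *meet* exactly
$$W^3+t^2W^2+tW+\nu$$
steps after its previous visit. These delays are distinct, so the agents meet again if and only if they enter the same slot. After any meeting, they next meet through a slot of type $t$ with probability $\beta K_t(x,y)$, where $\beta=(\varepsilon/(2m))^2$. Local policies repeat their choices in every round. Hence the probability that the first $r$ rounds all end in meetings of type $t$ is $\beta^rK_t(x,y)^r$.

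Set $T=(m^2+1)W^3+1$. At most $m^2$ rounds finish within the horizon, and any sequence of at most $m^2$ rounds finishes by time $T-2$. If $r\le m^2$ rounds have types $t_1,\dots,t_r$, their delays add without carries in base $W$. The digits of the finishing time at $W^3$, $W^2$ and $W$ are therefore
$$r,\qquad \sum_g t_g^2,\qquad \sum_g t_g.$$
These equal $r,rt^2,rt$ if and only if all types equal $t$, since those values imply $\sum_g(t_g-t)^2=0$.

*Rewards.* For $0\le\theta\le T-2$, define a bonus $b_i(\theta)$. Put $b_i(0)=\alpha_i$. If those three digits of $\theta$ are $r,rt^2,rt$ with $1\le r\le m^2$ and $1\le t\le C$, put $b_i(\theta)=\alpha_{itr}\beta^{-r}$. Otherwise put $b_i(\theta)=0$. The expected sum of $b_i$ over all meeting times, including time 0, is exactly (2).

Rewards cannot depend on time directly, so the timer pays these bonuses. It is a chain of $T-1$ states followed by *end*. An agent that enters it after a meeting at time $\theta$ collects the rewards of exactly its first $T-1-\theta$ states. By taking successive differences, choose these rewards so that this partial sum is $2b_i(\theta)$ for every $\theta$. All other rewards are zero.

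Each meeting sends agent $i$ to its timer with probability $1/2$, so its utility is (2). The construction takes polynomial time, and its only coupled state is $(\textit{meet},\textit{meet})$. □

## 5. FIXED HORIZONS

We now return to the parameters of Guo and Lesser's theorem.

THEOREM 3. *For local policies, with stochastic initial states and transitions allowed, two-agent POSG-NE is $\Sigma_2^p$-complete for every fixed horizon $T\ge2$.*

Proof: Membership is Lemma 2. It suffices to prove hardness for $T=2$, since idle steps can be added at the start. We reduce from the following $\Sigma_2^p$-complete problem [9]: given a circuit $C$ of NAND gates, is there an $x\in\{0,1\}^n$ with $C(x,y)=0$ for all $y$?

Agent 1 will choose $x$. Agent 2 will choose $z\in\{0,1\}^m$, consisting of a proposed copy of $x$, a vector $y$, and a value for every gate. Let $z_m$ be the value of the output gate.

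For a gate with input values $a,b$ and proposed output $1-e$, take Rosenberg's penalty $ab-2e(a+b)+3e$ [10]. It is zero if $e=ab$ and at least 1 otherwise. Let $\operatorname{pen}(z)$ be the sum of these penalties. Let $\operatorname{dist}(x,z)$ count the indices $j\le n$ with $x_j\ne z_j$. We aim for the utilities
$$u_1=-\operatorname{dist}(x,z)-z_m,\qquad u_2=-\operatorname{dist}(x,z)+z_m-\operatorname{pen}(z),$$
with threshold $k=0$.

Suppose that $C(x,y)=0$ for all $y$. Let agent 1 play $x$, and let agent 2 copy $x$, choose any $y$ and evaluate the gates correctly. Both receive 0. Agent 1 can never receive more. Agent 2 could do so only with a correct copy, correct gates and output 1, which is impossible.

Conversely, suppose that an equilibrium gives agent 1 at least 0. Then $\operatorname{dist}(x,z)=z_m=0$ with probability one. The agents randomize independently, so agent 1 plays a single $x$. Agent 2 receives at most 0. If $C(x,y)=1$ for some $y$, it could deviate and receive 1. Hence no such $y$ exists.

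It remains to realize these utilities in two steps. Using $z_j^2=z_j$, write
$$z_m-\operatorname{pen}(z)=q_0+\sum_{j,l}q_{jl}z_jz_l,$$
and let $\Lambda=1+\max_{j,l}|q_{jl}|$. Each agent has one choice state for each of its bits and starts in a uniformly random choice state. Actions 0 and 1 are always available there.

For agent 1, action $a$ in choice state $g$ pays 0 and leads to a report state $(g,a)$. For agent 2, action $b$ in choice state $j$ pays $4m^2\Lambda b$. It leads to each choice state $l$ with probability
$$\frac{1+b\,q_{jl}/\Lambda}{4m},$$
and to a report state $(j,b)$ with the remaining probability $\rho(j,b)\ge1/2$. Report states are absorbing and always have a single available action, so the local policies are the vectors $x$ and $z$. Over both steps, the expected reward of agent 2 in choice states is
$$5m\Lambda\sum_jz_j+\sum_{j,l}q_{jl}z_jz_l.\tag{3}$$

If the agents are in report states $(g,a)$ and $(j,b)$, each one's available action names the other's state. It pays agent $i$ the amount $nm\,\gamma_i(g,a,j,b)/\rho(j,b)$, for a table $\gamma_i$ of our choice. If only one agent is in a report state, its action pays 0. The reports thus contribute $\sum_{g,j}\gamma_i(g,x_g,j,z_j)$ in expectation.

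This expression can represent any sum of terms that each involve at most one bit of $x$ and at most one bit of $z$. Both $u_1$ and the difference between $u_2$ and (3) are such sums. □

The absence of memory matters here: by Lemma 2, the fixed-horizon problem for history policies lies in NP.
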